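# A Sharp Threshold for Efficiency without Prediction in Assumption-Lean Semi-Supervised Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-supervised procedure is dependable if it is valid, and no less efficient than its supervised counterpart, whatever the conditional mean function. The standard dependable procedures gain efficiency by predicting a score from the covariates. We determine how far an arbitrary procedure can get ahead of prediction. Suppose there are $n$ labeled and $N$ unlabeled observations, and a label carries at most $H\le\infty$ nats of information. The critical quantity is
$$n^*=\min\{Hn^{3/2},\ n+N+N^2/n^2\}.$$
First, the variance attained by any honest confidence interval for a functional of a high-dimensional regression parameter is matched by a predictor trained on any number of labels of larger order than $n^*$. The bound has the exact constant and needs neither label noise nor a model for the conditional mean. Second, $n^*$ is sharp in every regime. We construct a dependable estimator that attains the semiparametric efficiency bound on a class where $o(n^*)$ labels are too few to improve on the linear working model. With a bounded number of label values and abundant unlabeled data, efficient inference can thus succeed with about $M^{2/3}$ labels when prediction needs $M$, and never with fewer. The lower bound extends to M-estimation.

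**Key Words:** Semi-supervised learning, assumption-lean framework, efficiency bound, prediction-powered inference, deterministic labels, honest confidence interval.

## 1 Introduction

### 1.1 Motivation: labels determined by the covariates

In many semi-supervised problems the label is produced by a person who inspects the covariates. A clinician reads a chart, or an annotator looks at an image. The label is then nearly a function of the covariates, although the function may be far too complex to learn.

Semiparametric theory says little about this case. With deterministic labels, its efficiency bound treats every unlabeled observation as if it were labeled. Practical estimators fall well short of that bound, by an amount equal to the error of some fitted predictor. It is natural to ask whether the shortfall is a defect of these estimators or a limit on all of them.

### 1.2 Our approach: comparing inference with prediction in an assumption-lean framework

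A *data set* consists of $n$ i.i.d. copies of $Z=(X,Y)\sim P$ and $N$ independent copies of $X\sim P_X$, where $X\in\mathbb R^p$. Its law is $\mathbb P_P$. We put $\rho=n/(n+N)$ and assume no relation between $n$, $N$ and $p$.

As in Ying et al. (2026), linear regression is only a working model. For a given $v\in\mathbb R^p$, the target is
$$\tau(P)=v^{\rm T}\theta^*(P),\qquad \theta^*(P)=\Sigma_P^{-1}E_P(XY),\qquad \Sigma_P=E_P(XX^{\rm T}).$$
The conditional mean $f_P(x)=E_P(Y\mid X=x)$ is unrestricted.

We compare a confidence interval computed from one data set with a predictor of $Y$ trained on $K$ independent data sets, and hence on $Kn$ labels. The size of $K$ needed to account for the interval's precision measures how far inference is ahead of prediction.

### 1.3 Our contributions

Ying et al. (2026) give two estimators. One attains the semiparametric bound but needs a consistent estimate of $f_P$. The other is dependable without such an estimate, and they call it prediction-free. Its gain still comes from a function of $X$ that predicts the score. This leaves the question:

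*Can a valid procedure gain efficiency from unlabeled data that no predictor could supply, and if so, how many labels can it save?*

We answer it in terms of
$$n^*=\min\{Hn^{3/2},\ n+N+N^2/n^2\}.\tag{1}$$
Theorem 1 shows that if $Kn\gg n^*$, a single predictor matches the variance of any honest interval, simultaneously at all distributions in a given class. Theorem 2 shows that this fails completely if $Kn\ll n^*$: a dependable estimator can be fully efficient while every predictor is useless. The order of $n^*$ is as follows.

| | $N\le n$ | $n\le N\le n^{3/2}$ | $n^{3/2}\le N\le n^2$ | $N\ge n^2$ |
|---|---|---|---|---|
| Boundedly many label values | $n$ | $N$ | $n^{3/2}$ | $n^{3/2}$ |
| Unrestricted real labels | $n$ | $N$ | $N$ | $N^2/n^2$ |

The estimator in Theorem 2 uses a control variate that depends on the *label*. Its mean is certified by checking labeled observations against one another.

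### 1.4 Relevant literature

Augmentation by a function of the covariates was developed by Robins, Rotnitzky and Zhao (1994). It underlies the semi-supervised estimators of Chakrabortty and Cai (2018) and Ying et al. (2026), and prediction-powered inference (Angelopoulos et al., 2023). Wager et al. (2016) express the variance of regression adjustments through their prediction risk. Lee and Kim (2026) study when prediction-powered inference reaches the semiparametric bound. These results do not limit other estimators when $f_P$ cannot be learned.

The closest lower bounds are those of Robins and Ritov (1997) and Mou, Wainwright and Bartlett (2022). They show that the semiparametric bound is unattainable when the regression function is unrestricted, or ranges over a class whose fat-shattering dimension exceeds the sample size. The latter paper covers noiseless outcomes and identifies a weighted prediction error as the price. Theorem 1 needs no shattering structure, bounds the variance at each distribution, and has the exact constant.

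It is known that testing can be easier than learning (Kearns and Ron, 2000), and that repeated covariate values permit distribution-free inference (Lee and Barber, 2021). Theorem 2 builds on both ideas.

We also borrow several tools. Conditioning on a random number of observations to remove correlations comes from Montanari (2008) and Raghavendra and Tan (2012). The comparison of noisy and erased observations is from Polyanskiy and Wu (2017). The construction uses the collision test of Goldreich and Ron (2000), coset coding (Ozarow and Wyner, 1984), and the pairwise checks of verifiable secret sharing (Ben-Or, Goldwasser and Wigderson, 1988).

### 1.5 Structure of the paper and notation

**Structure.** Section 2 fixes the benchmarks. Section 3 gives the efficiency bound and Section 4 the estimator that shows it is sharp. Section 5 treats other functionals and Section 6 concludes. Proofs are in the Supplement.

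**Notation.** All objects may depend on $n$, and limits are as $n\to\infty$. We write $Pu=\int u\,dP$. The letters $c$ and $C$ denote positive constants. The level $\alpha\in(0,1)$ is fixed and $z=\Phi^{-1}(1-\alpha/2)$. Relative entropy, mutual information and Shannon entropy are written ${\rm KL}$, ${\rm I}$ and ${\rm Ent}$, in nats.

## 2 Preliminaries

### 2.1 Review of estimators based on prediction

Put
$$\ell_P(x)=x^{\rm T}\theta^*(P),\qquad w_P(x)=v^{\rm T}\Sigma_P^{-1}x,\qquad \phi_P(x,y)=w_P(x)\{y-\ell_P(x)\},$$
and let $\|u\|_P^2=P(w_P^2u^2)$. Under sparsity conditions the debiased lasso has influence function $\phi_P$ (Bühlmann and van de Geer, 2015). The supervised variance and the semiparametric bound are
$$V_{\rm sup}(P)=P\phi_P^2,\qquad V_{\rm eff}(P)=\|Y-f_P\|_P^2+\rho\|f_P-\ell_P\|_P^2 .$$

Take a function $g(x)$. From the labeled average of $\phi_P$, subtract the difference between the labeled and pooled averages of $g$. The result has variance $n^{-1}$ times
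$$\rho\,V_{\rm sup}(P)+(1-\rho){\rm Var}_P(\phi_P-g).\tag{2}$$
The leading terms of both estimators of Ying et al. (2026) have this form. A predictor $\hat f$ supplies $g=w_P(\hat f-\ell_P)$, for which (2) is at most
$$V_{\rm eff}(P)+(1-\rho)\|\hat f-f_P\|_P^2.\tag{3}$$

### 2.2 Honest confidence intervals

Let $\mathcal F$ be a class of distributions on $\mathcal X\times\mathcal Y$. An interval may be designed to be short on $\mathcal F$. In an assumption-lean framework it must remain valid when $\mathcal F$ is slightly wrong.

Let $\mathcal N_c(P)$ consist of the distributions $P'$ on $\mathcal X\times\mathcal Y$ such that, for $P_X$-almost all $x$,
$$\Big|\frac{dP'_X}{dP_X}(x)-1\Big|\le \frac c{\sqrt n},\qquad {\rm TV}\{P'(\cdot\mid x),P(\cdot\mid x)\}\le\frac c{\sqrt n}.$$

**Definition 1.** An interval $\mathcal I$, computed from one data set, is *honest on* $\mathcal F$ if for every fixed $c$,
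$$\liminf_n\ \inf_{P\in\mathcal F}\ \inf_{P'\in\mathcal N_c(P)}\mathbb P_{P'}\{\tau(P')\in\mathcal I\}\ge1-\alpha .$$
It *attains the variance* $\mathcal V:\mathcal F\to[0,\infty)$ if
$$\inf_{P\in\mathcal F}\mathbb P_P\big\{{\rm length}(\mathcal I)\le 2z\sqrt{\mathcal V(P)/n}\big\}\to1 .$$

An interval that is uniformly valid over all distributions is honest on every class. The definition does not require the interval to be centered at an unbiased or asymptotically normal estimator.

## 3 An Efficiency Bound for All Honest Procedures

### 3.1 Motivation

Suppose a predictor has been trained, and let $h(x,y)$ be its weighted residual. Tilt the labeled distribution by $1+h/\sqrt n$. Since the predictor is imperfect, this also changes the distribution of $X$. In principle the unlabeled data reveal the change, and the semiparametric bound assumes that they do.

The change can be hidden in two ways. The first is to keep $P_X$ fixed and imitate the tilt by forging about $\sqrt n$ labels. The second is to let $P_X$ move, in a direction the statistician cannot identify. Both work when further data would add little to the predictor, and this must happen somewhere along a long enough learning curve. The two costs give the two terms in (1).

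### 3.2 Theory

**Assumption 1.** For each $n$ the class $\mathcal F$ is dominated by a $\sigma$-finite measure, and each $\Sigma_P$ is invertible. The following hold uniformly over $P\in\mathcal F$.

- **(A1)** $|y|$, $|w_P(x)|$ and $|\ell_P(x)|$ are at most $C$ on $\mathcal X\times\mathcal Y$.
- **(A2)** There are estimators $\hat w,\hat\ell$, based on one data set, with $E\,P\{(\hat w-w_P)^2+(\hat\ell-\ell_P)^2\}\to0$.
- **(A3)** There is an estimator with $\sqrt n\{\hat\tau-\tau(P)\}=n^{-1/2}\sum_{i=1}^n\phi_P(Z_i)+o_p(1)$.
- **(A4)** For some $H\in[1,\infty]$ and some kernel $q_0$ not depending on $P$, $E_P\,{\rm KL}\{P(\cdot\mid X)\,\|\,q_0(\cdot\mid X)\}\le H$.

Conditions (A2) and (A3) concern only the linear working model. They say that supervised inference is possible, and in sparse models they are supplied by the lasso, the node-wise lasso and the debiased lasso.

Condition (A4) is no restriction, since $H=\infty$ is allowed. It holds whenever the label takes at most $e^H$ values. It also holds with $H=1\vee\log(C/\sigma)$ if the conditional density of $Y$ is bounded by $1/\sigma$.

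**Theorem 1.** *Suppose Assumption 1 holds and $Kn/n^*\to\infty$. If an interval is honest on $\mathcal F$ and attains the variance $\mathcal V$, then there is a predictor $\hat f$, trained on $K$ data sets, such that uniformly over $P\in\mathcal F$,*
$$\mathcal V(P)\ \ge\ V_{\rm eff}(P)+(1-\rho)\,E\|\hat f-f_P\|_P^2-o(1).\tag{4}$$

The right side of (4) is the expectation of (3), with no loss in the constant. The predictor may depend on $\mathcal F$ and $\mathcal V$, but not on $P$.

**Remark 1 (Consistency is necessary).** Let $N\asymp n$. If an honest interval attains $V_{\rm eff}+o(1)$ on $\mathcal F$, then $f_P$ is consistently estimable in $\|\cdot\|_P$ from $K$ data sets, however slowly $K\to\infty$. Up to this factor, consistency in the weighted norm is needed by every efficient method, with or without label noise.

**Remark 2 (The role of honesty).** When the second term attains the minimum in (1), the proof uses validity only under bounded tilts of $P$, as in the usual definition of regularity. The first term uses validity when a fraction $O(n^{-1/2})$ of the labels is changed. In both cases $\theta^*$ moves by $O(n^{-1/2})$ in prediction norm, so it need not remain exactly sparse.

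The theorem turns lower bounds for prediction into exact efficiency bounds. The next example has deterministic labels and dense interactions.

**Corollary 1.** *Let $X$ be uniform on $\{\pm1\}^p$ and $v=e_1$. Fix $\theta$ with $\|\theta\|_1\le C$ and a bounded even function $m$. Let $\mathcal F$ consist of the models*
$$Y=X^{\rm T}\theta+m(X)+{\rm sign}\Big(\sum_{j<k}a_{jk}X_jX_k\Big),\qquad a_{jk}\in\mathbb R,$$
*with ${\rm sign}(0)=1$. If $p^2/\min(n+N,n^{3/2})\to\infty$, then every variance attained by an honest interval satisfies*
$$\sup_{P\in\mathcal F}\{\mathcal V(P)-V_{\rm eff}(P)\}\ge1-\rho-o(1).$$

The control variate $X_1m(X)$ has excess at most $1-\rho$, by (3). It is of the type used by Ying et al. (2026). In this example it is therefore optimal, although it misses the semiparametric bound.

## 4 Proposed Estimator: Efficiency without Prediction

### 4.1 Motivation

Let $A=X_1$ be a random sign, and let other covariates define $M$ equally likely cells $U$, independent of $A$. Suppose that a binary feature $S$ of the label is an arbitrary function of $U$. Then $E(AS)=0$, so $AS$ can serve as a control variate. Predicting $S$ takes order $M$ labels.

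A dependable procedure cannot assume this structure, but it can check it. There are about $n^2/M$ pairs of labeled observations that share a cell. If all pairs agree on $S$, then $|E(AS)|$ is at most of order $M/n^2$. This is negligible on the scale $n^{-1/2}$ once $M\ll n^{3/2}$.

The unlabeled data check and correct the assumed distribution of $(A,U)$. Longer labels help further, because they let observations in different cells check each other without revealing each other's value of $S$.

### 4.2 The model

Fix sequences $N$, $H\in[2,\infty]$ and $K\ge1$ with $Kn/n^*\to0$. This forces $N/n\to\infty$. Choose a power of two $M=2^d$ with
$$Kn=o(M),\qquad M=o(n^*).$$
Let $L$ be the largest power of two not exceeding $\min(H/2,M/n)$, and replace it by $1$ if it is below $32$. Then $R=M/L$ satisfies
$$n\le R\le32\max(2M/H,n)=o(n^{3/2}).\tag{5}$$

Take any $p\ge d+1$ and $\mathcal X=\{\pm1\}^p$. Put $A=X_1$ and $U=(X_2,\dots,X_{d+1})$. Divide the $M$ cells into $R$ blocks of $L$ cells.

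Lemma S.3 gives sets $\mathcal C_{+1},\mathcal C_{-1}\subset\{0,1\}^L$ with two properties:

- **(C1)** Words from different sets differ in at least $L/20$ positions.
- **(C2)** In any set of at most $L/20$ positions, a uniform word from either set is uniformly distributed.

Assign to each cell $u$ a sign $s(u)$ and a word $(G_{uu'})_{u'}\in\mathcal C_{s(u)}$, indexed by the cells $u'$ of its block. Each block thus has an $L\times L$ binary matrix $G$. Let $e(u)\in[0,1/M]$ encode row $u$ and column $u$ of this matrix through a fixed injection. If $L=1$, both are determined by $s(u)$ and we take $e(u)=0$.

Let $X$ be uniform, let $\theta\in[-1/2,1/2]$, and set
$$Y=s(U)+e(U)+T,\qquad T\in\{\pm\tfrac12\},\qquad \Pr(T=A/2\mid X)=\tfrac12+\theta.\tag{6}$$
Then $f_P=\theta A+s(U)+e(U)$ and $\theta_1^*=\theta$. Write $\ell_P=\theta A+\ell_0(U)$. The class $\mathcal F$ consists of the models (6) with $\|\ell_0\|_\infty\le M^{-1/4}$.

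The label takes four values if $L=1$ and at most $4^{L+1}$ values otherwise. In both cases there are at most $\exp(H)$ values.

Each possible label determines a sign $S$, a row in $\mathcal C_S$ and a column. We decode any other $y\in\mathcal Y=[-2,2]$ by the nearest possible label. The procedure below is thus defined for every distribution on $\mathcal X\times\mathcal Y$.

### 4.3 Algorithm

Two observations in cells $u,u'$ of one block *conflict* if entry $u'$ of the first one's row differs from entry $u$ of the second one's column. Write $W=(A,U)$, and let $\widetilde W_1,\dots,\widetilde W_N$ be its unlabeled values. Put
$$n_0=\lceil(n^{5/2}R)^{1/4}\rceil,\qquad
\omega=\begin{cases}N^{-1/2},&N<n^2,\\ \{\sqrt M/(Nn)\}^{1/2},&N\ge n^2.\end{cases}$$
By (5), $n_0=o(n)$ and $n_0^2/(R\sqrt n)\to\infty$.

**Algorithm 1.**

1. *Check the covariates.* Compute
$$\hat\chi^2=2M\binom N2^{-1}\sum_{l<l'}1\{\widetilde W_l=\widetilde W_{l'}\}-1 .$$
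The check passes if $\hat\chi^2\le\omega/2$.
2. *Check the labels.* The check passes if no two of the first $n_0$ labeled observations conflict.
3. *Choose the weight.* Set $\hat\lambda=1$ if both checks pass and, on these $n_0$ observations, $A(Y-S)$ has smaller sample variance than $AY$. Otherwise set $\hat\lambda=0$.
4. *Center the control variate.* If $N\ge n^2$, set $\hat\kappa=0$. Otherwise set
$$\hat\kappa=\frac1n\sum_{i=1}^nA_iS_i\{\hat r(W_i)-1\},\qquad \hat r(w)=\frac{2M}N\sum_{l=1}^N1\{\widetilde W_l=w\}.$$
5. *Estimate.* Report
$$\tilde\tau=\frac1{n-n_0}\sum_{i>n_0}A_i(Y_i-\hat\lambda S_i)+\hat\lambda\hat\kappa,\qquad \mathcal I=\tilde\tau\pm\frac{z\hat\sigma+\gamma_n}{\sqrt n},$$
where $\hat\sigma^2$ is the sample variance of the summands and $\gamma_n\to0$.

### 4.4 Theory

**Theorem 2.** *Let $H\ge2$, $K\ge1$ and $Kn/n^*\to0$. The class $\mathcal F$ of Section 4.2 satisfies Assumption 1 with $v=e_1$. If $\gamma_n\to0$ slowly enough, the following hold.*

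*(a) Dependability. Uniformly over all distributions $P$ on $\mathcal X\times\mathcal Y$,*
$$\sqrt n\{\tilde\tau-E_P(AY)\}=\frac1{\sqrt{n-n_0}}\sum_{i>n_0}\big[A_i(Y_i-\hat\lambda S_i)-P\{A(Y-\hat\lambda S)\}\big]+o_p(1),\tag{7}$$
*where $\hat\lambda$ is independent of the observations in the sum. Also $\hat\sigma^2\le{\rm Var}_P(AY)+o_p(1)$, and $\mathcal I$ covers $E_P(AY)$ with probability at least $1-\alpha-o(1)$.*

*(b) Efficiency. The interval $\mathcal I$ is honest on $\mathcal F$ for $\theta_1^*$ and attains the variance $V_{\rm eff}+o(1)$. Uniformly on $\mathcal F$,*
$$V_{\rm eff}=\tfrac14-\theta^2+o(1),\qquad V_{\rm sup}=V_{\rm eff}+1+o(1).$$

*(c) No prediction. Every predictor trained on $K$ data sets satisfies*
$$\sup_{P\in\mathcal F}E\|\hat f-f_P\|_P^2\ge1-o(1),$$
*even if $\theta$ is fixed and known. The linear projection already has $\|\ell_P-f_P\|_P^2=1+o(1)$.*

Parts (b) and (c) contradict (4). Hence the order of $n^*$ in Theorem 1 cannot be lowered for any choice of $N$ and $H$. In part (a), $E_P(AY)$ is the coefficient in the working model with the single regressor $A$. It agrees with $\theta_1^*$ up to $o(n^{-1/2})$ on the neighborhoods in Definition 1.

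**Remark 3 (Comparison with covariate-based estimators).** On $\mathcal F$ we have $w_P=\pm1$ and $P_X$ is known, so every control variate $g(X)$ corresponds to a predictor. By (c), no control variate trained on $K$ data sets lowers (2) by a fixed amount throughout $\mathcal F$. Algorithm 1 divides the variance by at least $5-o(1)$. For $\theta\in\{0,\pm1/2\}$ the error $Y-f_P(X)$ is independent of $X$, so the separation occurs within the error model of Ying et al. (2026).

**Remark 4 (Binary labels).** When $L=1$ there is no coding, and Step 2 only compares signs within cells. Setting $T=0$ as well gives binary deterministic labels. The proof is unchanged, with $\theta=0$ and $V_{\rm eff}=o(1)$. The exponent $3/2$ is therefore sharp for binary labels too.

## 5 Extension

The linear structure is not essential to Theorem 1. Let $\tau$ be any functional with uniformly bounded, mean-zero influence functions $\phi_P$ such that, for each $c$,
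$$\sup_{P\in\mathcal F}\ \sup_{P'\in\mathcal N_c(P)}|\tau(P')-\tau(P)-P'\phi_P|=o(n^{-1/2}).\tag{8}$$
For a smooth M-estimation problem with loss $\mathcal L$, the relevant function is $\phi_P=-v^{\rm T}(P\nabla^2\mathcal L)^{-1}\nabla\mathcal L$, evaluated at the minimizer.

**Proposition 1.** *Let $\mathcal F$ be dominated and let (8), (A3) and (A4) hold. Suppose some $\hat\phi$ based on one data set satisfies $E\int\sup_y|\hat\phi-\phi_P|\,dP_X\to0$ uniformly on $\mathcal F$. If $Kn/n^*\to\infty$ and an honest interval attains $\mathcal V$, then some $\hat g(x)$ trained on $K$ data sets satisfies, uniformly on $\mathcal F$,*
$$\mathcal V(P)\ge\rho P\phi_P^2+(1-\rho)E\,P(\phi_P-\hat g)^2-o(1).$$

## 6 Discussion

When the two samples have comparable size, every dependable gain can be traced to prediction. With many more unlabeled observations there is a second source of efficiency: labels can be checked before they can be predicted. Formula (1) gives the largest possible advantage of checking.

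The results have limits. They are first-order asymptotic and assume bounded scores. The threshold is a worst case over classes, and a particular class may permit no advantage. The predictor in Theorem 1 comes from a minimax argument and need not be fast to compute. Algorithm 1 is designed to establish sharpness. For bounded $L$ it is a form of matching, but for large $L$ it relies on labels with a coded structure.

## References

Ahlswede, R. and Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* 4, 925–939.

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. *Science* 382, 669–674.

Ben-Or, M., Goldwasser, S. and Wigderson, A. (1988). Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*.

Bühlmann, P. and van de Geer, S. (2015). High-dimensional inference in misspecified linear models. *Electron. J. Stat.* 9, 1449–1473.

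Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. *Ann. Statist.* 46, 1541–1572.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 42–47.

Goldreich, O. and Ron, D. (2000). On testing expansion in bounded-degree graphs. *ECCC* TR00-020.

Kearns, M. and Ron, D. (2000). Testing problems with sublearning sample complexity. *J. Comput. System Sci.* 61, 428–456.

Lee, S. Y. and Kim, J. K. (2026). Statistical optimality of prediction-powered inference. arXiv:2606.08730.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 385–403.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

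Ozarow, L. H. and Wyner, A. D. (1984). Wire-tap channel II. *AT&T Bell Lab. Tech. J.* 63, 2135–2157.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. (2016). High-dimensional regression adjustments in randomized experiments. arXiv:1607.06801.

Ying, C., Deng, S., Ning, Y., Zhao, J. and Zhang, H. (2026). Dependable exploitation of high-dimensional unlabeled data in an assumption-lean framework. arXiv:2603.27869.

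# SUPPLEMENT

## S.1 Preliminary Lemmas

**Lemma S.1.** *Under (A1), the regression functional satisfies (8) with remainder $O(1/n)$, whatever the dimension.*

*Proof.* Let $\varepsilon=c/\sqrt n$, $P'\in\mathcal N_c(P)$ and $\xi=E_{P'}[X\{Y-\ell_P(X)\}]$. Then $\theta^*(P')-\theta^*(P)=\Sigma_{P'}^{-1}\xi$ and $P'\phi_P=v^{\rm T}\Sigma_P^{-1}\xi$.

Since $E_P[X\{Y-\ell_P(X)\}]=0$, we have $\xi=E_P\{Xu(X)\}$ with
$$u=\frac{dP'_X}{dP_X}(f_{P'}-\ell_P)-(f_P-\ell_P),\qquad |u|\le C\varepsilon .$$
Hence $\|\Sigma_P^{-1/2}\xi\|_2\le C\varepsilon$. Also $(1-\varepsilon)\Sigma_P\preceq\Sigma_{P'}\preceq(1+\varepsilon)\Sigma_P$ and $\|\Sigma_P^{-1/2}v\|_2^2=Pw_P^2\le C$. Therefore $|v^{\rm T}(\Sigma_{P'}^{-1}-\Sigma_P^{-1})\xi|\le C\varepsilon^2$. ∎

**Lemma S.2 (Noise and erasure; cf. Polyanskiy and Wu, 2017).** *Let $\xi_1,\dots,\xi_i$ be signs, jointly distributed with a random element $\mathcal H$. Obtain $\zeta_l$ from $\xi_l$ by independent flips with probability $(1-\delta)/2$. Let $\mathcal E$ contain each $l<i$ independently with probability $\delta^2$. Then*
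$${\rm Ent}(\xi_i\mid\mathcal H,\zeta_{<i})\ge{\rm Ent}(\xi_i\mid\mathcal H,\mathcal E,\xi_{\mathcal E}).$$

*Proof.* The binary symmetric channel contracts mutual information by $\delta^2$ (Ahlswede and Gács, 1976). That is, ${\rm I}(\xi_i;\zeta_l\mid\mathcal R)\le\delta^2{\rm I}(\xi_i;\xi_l\mid\mathcal R)$ whenever the $l$th flip is independent of $(\xi_i,\xi_l,\mathcal R)$. The right side is the information gained by seeing $\xi_l$ with probability $\delta^2$. Replace the $\zeta_l$ by such observations one at a time. ∎

**Lemma S.3.** *Sets satisfying (C1) and (C2) exist for $L=1$ and for all even $L\ge32$.*

*Proof.* For $L=1$ take $\{0\}$ and $\{1\}$. Otherwise let $\mathcal C_{+1}$ be the span of $L/2$ independent uniform vectors of $\mathbb F_2^L$. Let $\mathcal C_{-1}$ be its translate by another independent uniform vector.

By Hoeffding's inequality, at most $2^L\exp(-0.405L)$ words have weight at most $L/20$. The probability that one of them lies in $\mathcal C_{-1}$ is at most $2^{L/2}\exp(-0.405L)<1/2$. The same bound applies to the probability that a nonzero one is orthogonal to $\mathcal C_{+1}$.

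Choose an outcome in which neither event occurs. Avoiding the first gives (C1). Avoiding the second makes the projection of $\mathcal C_{+1}$ onto any set of at most $L/20$ positions surjective, which gives (C2). ∎

## S.2 Proofs of Theorem 1 and Proposition 1

For Theorem 1, clip $\hat w$ and $\hat\ell$ to the bounds in (A1) and put $\hat\phi=\hat w(y-\hat\ell)$. By Lemma S.1, the hypotheses of Proposition 1 then hold. We work under those hypotheses, with $|\hat\phi|\le B/2$ for a constant $B$.

### S.2.1 A Bayesian reference experiment

Fix any sequence of finitely supported priors on $\mathcal F$. Draw $P$ from the prior. Given $P$, draw independent data sets $D_1,D_2,\dots$ and a further observation $Z=(X,Y)$. Compute $\hat\phi$ from $D_1$, and put
$$g_j(X)=E\{\hat\phi(Z)\mid X,D_1,\dots,D_j\}.$$
Now let $j$ be uniform on $\{1,\dots,K\}$, independent of everything else, and write $\mathcal D=(j,D_1,\dots,D_j)$. Let $q(\cdot\mid x)$ be the conditional law of $Y$ given $X=x$ and $\mathcal D$. Define
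$$g=g_j,\qquad h=\hat\phi-g,\qquad \psi=h+\rho g,\qquad \bar V=Eh(Z)^2+\rho Eg(X)^2.$$
Then $|g|,|h|\le B$ and $\int h(x,y)\,q(dy\mid x)=0$. In particular $E\{h(Z)g(X)\}=0$.

The sequence ${\rm I}(Y;D_1,\dots,D_j\mid X)$ is nondecreasing in $j$. By (A4), it is at most ${\rm I}(Y;P\mid X)\le H$. The sequence $g_j(X)$ is a martingale bounded by $B$. Telescoping over the uniform index $j$ gives, for every integer $J'\ge1$,
$${\rm I}(Y;D_{j+1},\dots,D_{j+J'}\mid X,\mathcal D)\le\frac{J'H}K,\qquad E\{g_{j+J'}(X)-g_j(X)\}^2\le\frac{J'B^2}K.\tag{S.1}$$

Fix $t\ge0$ and put $\varepsilon=t/\sqrt n$. Given $(P,\mathcal D)$, let $\mathbb Q_t$ be the law of a data set with independent observations whose labeled and unlabeled distributions are
$$\{1+\varepsilon(\psi-P\psi)\}P\qquad\text{and}\qquad\{1+\varepsilon\rho(g-Pg)\}P_X .$$
These two distributions need not have the same $X$-marginal, so honesty does not apply to $\mathbb Q_t$ directly. The Fisher information at $t=0$ is
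$$\iota={\rm Var}_P(\psi)+\rho(1-\rho){\rm Var}_P(g),\qquad\text{and}\qquad E\iota\le\bar V.\tag{S.2}$$

### S.2.2 Imitating the reference experiment

**Lemma S.4.** *Suppose $Kn/n^*\to\infty$. There are distributions $P_t$ depending on $(P,\mathcal D)$, and a uniformly bounded function $\beta$ depending only on $\mathcal D$, with the following properties for each fixed $t>0$.*

*(i) For large $n$, $P_t\in\mathcal N_c(P)$ with $c=c(t,B)$. With $b=P\beta$,*
$$\sqrt n\{\tau(P_t)-\tau(P)\}=tb+o_p(1),\qquad Eb=\bar V+o(1).$$

*(ii) Fix $J$. Given $(P,\mathcal D)$, independently draw a collection $\mathcal R$ of $J$ data sets from $\mathbb P_P$, and a collection $\mathcal S$ of $J$ data sets from either $\mathbb P_{P_t}$ or $\mathbb Q_t$. With $P$ integrated out, the two resulting laws of $(\mathcal D,\mathcal R,\mathcal S)$ are $o(1)$ apart in total variation.*

*Proof.* For each $n$ we use the construction corresponding to the smaller term in (1).

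**Case 1: $n^*=Hn^{3/2}$.** Put
$$P_t=\{1-B\varepsilon+\varepsilon\rho(g-Pg)\}P+\varepsilon(B+h)\,P_X\otimes q .$$
Since $h$ has mean zero under $q$, the $X$-marginal is $\{1+\varepsilon\rho(g-Pg)\}P_X$. The conditional law of $Y$ changes by $O(\varepsilon)$ in total variation. Thus $P_t\in\mathcal N_c(P)$. Moreover,
$$P_t\phi_P=\varepsilon\big[\rho P(g\phi_P)+(P_X\otimes q)\{(B+h)\phi_P\}\big].$$
Replacing $\phi_P$ by $\hat\phi$ changes the bracket by $o_p(1)$. By (8), the expansion in (i) holds with
$$\beta=\rho g\hat\phi+Bg+\int h^2\,dq .$$
Since $Eg(X)=E\hat\phi(Z)=o(1)$, we get $Eb=\bar V+o(1)$.

For (ii), suppose we have *ordinary* observations from $P$ and *special* observations from a law $P^\dagger$. Generate one labeled observation by choosing among three exclusive actions.

- With probability $2B\varepsilon$, take a special observation and accept it with probability $1/2+h/(2B)$.
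- With probability $2B\varepsilon\rho$, take an ordinary observation and accept it with probability $1/2+g/(2B)$.
- Otherwise, make no proposal.

If nothing is accepted, output a new ordinary observation. The output has law
$$\varepsilon(B+h)P^\dagger+\{1-\varepsilon(B+P^\dagger h)+\varepsilon\rho(g-Pg)\}P.$$
Generate unlabeled observations in the same way, omitting the first action. The resulting data set has law $\mathbb Q_t$ if $P^\dagger=P$, and law $\mathbb P_{P_t}$ if $P^\dagger=P_X\otimes q$. The rule itself depends only on $\mathcal D$.

To produce $\mathcal R$ and $\mathcal S$, a collection $\mathcal O$ of $3J$ ordinary data sets suffices. With probability tending to one, at most $k=\lceil4BtJ\sqrt n\rceil$ special observations $(X'_i,Y'_i)$ are needed. For large $n$ we have $k\le n$.

Under the two choices of $P^\dagger$, the variables $(\mathcal D,\mathcal O,X'_1,\dots,X'_k)$ have the same law. By the chain rule, the relative entropy of the first input law with respect to the second is
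$$\sum_{i=1}^k{\rm I}(Y'_i;\mathcal O,X'_{-i},Y'_{<i}\mid X'_i,\mathcal D).$$
The variables $(\mathcal O,X'_{-i},Y'_{<i})$ can be regarded as part of $3J+1$ further data sets. By (S.1), the sum is at most $k(3J+1)H/K=O(H\sqrt n/K)=o(1)$. Pinsker's inequality and data processing give (ii).

**Case 2: $n^*=n+N+N^2/n^2$.** Put $P_t=\{1+\varepsilon(\psi-P\psi)\}P$ and $\beta=\hat\phi\psi$. Then (i) follows from (8) and $E\{(h+g)(h+\rho g)\}=\bar V$.

The labeled observations now have the same law under $\mathbb P_{P_t}$ and $\mathbb Q_t$. Generate them as in Case 1, using ordinary observations in place of special ones.

For the unlabeled observations, take $k=JN$ *marked covariates* $(X'_i,\zeta_i)$. Here $Z'_i\sim P$, its label is hidden, and $\zeta_i$ is a sign. The marks are *informative* if $\Pr(\zeta_i=1\mid Z'_i,\mathcal D)=1/2+2\varepsilon h(Z'_i)$. They are *fair* if they are independent fair signs. Generate the $i$th unlabeled observation by one of two equally likely actions.

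- Take $X'_i$ and accept it if $\zeta_i=1$.
- Take an ordinary covariate and accept it with probability $1/2+2\varepsilon\rho g$.

If nothing is accepted, output a new ordinary covariate. With informative marks, the output has density $1+\varepsilon\{E_P(\psi\mid X)-P\psi\}$ relative to $P_X$. With fair marks it has density $1+\varepsilon\rho(g-Pg)$. So informative marks produce $\mathbb P_{P_t}$ and fair marks produce $\mathbb Q_t$. Again a collection $\mathcal O$ of $3J$ ordinary data sets suffices.

Realize the informative marks in two steps. First draw signs $\xi_i$ with conditional means $h(Z'_i)/B$. Then flip them as in Lemma S.2, with $\delta=4B\varepsilon$.

Let $\mathcal H=(\mathcal D,\mathcal O,X'_1,\dots,X'_k)$. Let $\Lambda(x)$ be the relative entropy of a sign with mean $x$ with respect to a fair sign, so that $x^2/2\le\Lambda(x)\le x^2$. The relative entropy of the informative input with respect to the fair input is
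$$\begin{aligned}
\sum_{i=1}^kE\Lambda\{\delta E(\xi_i\mid\mathcal H,\zeta_{<i})\}
&\le2\delta^2\sum_{i=1}^k\{\log2-{\rm Ent}(\xi_i\mid\mathcal H,\zeta_{<i})\}\\
&\le2\delta^2\sum_{i=1}^kE\big[E(\xi_i\mid\mathcal H,\mathcal E,Z'_{\mathcal E})^2\big].
\end{aligned}$$
The last step uses Lemma S.2, the bound $\Lambda(x)\le x^2$, and Jensen's inequality.

Apart from $(X'_i,\mathcal D)$ and the independent set $\mathcal E$, the conditioning variables can be regarded as part of $J'=4J+\lceil|\mathcal E|/n\rceil$ further data sets. Given all of those data sets, $\xi_i$ has mean $(g_{j+J'}-g_j)(X'_i)/B$. By Jensen's inequality and (S.1), each expectation in the last sum is at most $EJ'/K$. The relative entropy is therefore at most
$$\frac{2\delta^2JN}{K}\Big(4J+1+\frac{JN\delta^2}n\Big)=O\Big(\frac{N/n+N^2/n^3}{K}\Big)=o(1).$$
This proves (ii). ∎

### S.2.3 Transfer of coverage

Let $\mathcal I^\gamma$ denote $\mathcal I$ enlarged by $\gamma/\sqrt n$ on each side.

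**Lemma S.5.** *For fixed $t,\gamma>0$, with probability tending to one over $(P,\mathcal D)$,*
$$\mathbb Q_t\{\tau(P_t)\in\mathcal I^{2\gamma}\}\ge1-\alpha-2\gamma.\tag{S.3}$$

*Proof.* Take $J$, $\mathcal R$ and $\mathcal S$ as in Lemma S.4. Let $\hat a$ be the average of the $J$ estimates $\hat\tau$ from $\mathcal R$, plus $t/\sqrt n$ times the labeled average of $\beta$ in $\mathcal R$. By (A3), Lemma S.4(i) and Chebyshev's inequality, the event
$$F=\{\sqrt n\,|\hat a-\tau(P_t)|\le\gamma\}$$
has probability at least $1-C/(J\gamma^2)-o(1)$. This event does not involve $\mathcal S$.

Let $F'$ be the event that $\hat a\in\mathcal I^\gamma$ for at least a fraction $1-\alpha-\gamma$ of the data sets in $\mathcal S$. If $\mathcal S$ is drawn from $\mathbb P_{P_t}$, honesty and Chebyshev's inequality give $\Pr(F')\ge1-C/(J\gamma^2)-o(1)$. The event $F'$ depends only on $(\mathcal D,\mathcal R,\mathcal S)$. By Lemma S.4(ii), the same bound holds when $\mathcal S$ is drawn from $\mathbb Q_t$.

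On $F\cap F'$, at least a fraction $1-\alpha-\gamma$ of these data sets have $\tau(P_t)\in\mathcal I^{2\gamma}$. Given $(P,\mathcal D)$, that fraction is a binomial proportion whose mean is the left side of (S.3). Hence (S.3) fails with probability at most $C/(J\gamma^2)+o(1)$. Since $J$ is arbitrary, the lemma follows. ∎

### S.2.4 The length of the interval

**Lemma S.6.** *For every $\gamma'>0$, $\Pr\{\mathcal V(P)<2b-\iota-\gamma'\}\to0$.*

*Proof.* Suppose not. By a diagonal argument, along a subsequence we can choose values of $(P,\mathcal D)$ with three properties:

- $\mathcal V(P)<2b-\iota-\gamma'$;
- (S.3) holds eventually, for each pair of positive rationals $t,\gamma$;
- $\sqrt n\{\tau(P_t)-\tau(P)\}-tb\to0$ for each positive rational $t$.

The numbers $b$, $\iota$ and $\mathcal V(P)$ are then bounded. Pass to a further subsequence on which they converge to $b_0$, $\iota_0$ and $\mathcal V_0$. Necessarily $b_0>0$.

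Let $\mathsf L_t=d\mathbb Q_t/d\mathbb Q_0$. Its factors are $1+O(n^{-1/2})$ uniformly, and the sum of their variances is $t^2\iota$. Taylor expansion and the Lindeberg theorem give
$$\log\mathsf L_t=t\mathsf G_n-t^2\iota_0/2+o_p(1),\qquad \mathsf G_n\Rightarrow N(0,\iota_0),$$
under $\mathbb Q_0=\mathbb P_P$. Also $E_{\mathbb Q_0}\mathsf L_t^2\le\exp(t^2\iota)$. So the $\mathsf L_t$ are uniformly integrable, and the length bound in Definition 1 holds with $\mathbb Q_t$-probability tending to one.

Take rationals $\Delta,\gamma>0$ with $b_0\Delta>2z\sqrt{\mathcal V_0}+4\gamma$, and an integer $k$. For $l=1,\dots,k$, let $F_l$ be the event that the length bound holds and $\tau(P_{l\Delta})\in\mathcal I^{2\gamma}$. These events are disjoint for large $n$. With $\varphi$ the standard normal density,
$$k(1-\alpha-2\gamma)-o(1)\le\sum_{l=1}^k\mathbb Q_{l\Delta}(F_l)\le E_{\mathbb Q_0}\max_l\mathsf L_{l\Delta}\to\int\max_l\varphi(x-l\Delta\sqrt{\iota_0})\,dx .$$
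The integral equals $1+(k-1)\{2\Phi(\Delta\sqrt{\iota_0}/2)-1\}$.

Letting $k\to\infty$ and $\gamma\to0$ gives $\Delta\sqrt{\iota_0}\ge2z$. Letting $\Delta$ decrease to $2z\sqrt{\mathcal V_0}/b_0$ gives $\mathcal V_0\iota_0\ge b_0^2$. Hence $\mathcal V_0+\iota_0\ge2b_0$, a contradiction. ∎

### S.2.5 Completion of the proofs

The variables $b$ and $\iota$ are bounded and $\mathcal V\ge0$. Lemma S.6, Lemma S.4(i) and (S.2) therefore give
$$E\mathcal V(P)\ge2Eb-E\iota-o(1)\ge\bar V-o(1).$$
Since $E\hat\phi^2=Eh^2+Eg^2$,
$$\bar V=\rho E\hat\phi^2+(1-\rho)Eh^2=E\big[\rho P\phi_P^2+(1-\rho)P(\phi_P-g)^2\big]+o(1).$$
In the regression case, $h=\hat w(y-\bar f)$ with $\bar f(x)=\int y\,q(dy\mid x)$. By (A1) and (A2),
$$\bar V=E\big[V_{\rm eff}(P)+(1-\rho)\|\bar f-f_P\|_P^2\big]+o(1).$$

Some fixed $j\le K$ does at least as well as the random one. Thus, for every sequence of finitely supported priors, a rule based on $K$ data sets satisfies the desired inequality on average. Because the sequence was arbitrary, the $o(1)$ term is uniform over priors.

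Finally, for each $n$ consider the rules bounded by a fixed constant, as functions of the training data and $x$. They form a convex, weak-$*$ compact subset of $L^\infty$ of the dominating product measure. Each quadratic risk is convex and weak-$*$ lower semicontinuous on this set, and its prior average is affine in the prior. Under these conditions the minimum over rules and the supremum over priors can be interchanged (Fan, 1953). This gives one rule that works for all $P\in\mathcal F$. ∎

## S.3 Proof of Corollary 1

The nonlinear terms are even, so $\ell_P=x^{\rm T}\theta$ and $w_P=x_1$ throughout $\mathcal F$. The class is finite, and (A1)–(A3) are immediate. Given $x$, the label has two possible values, so (A4) holds with $H=1$. Then $n^*\le2\min(n+N,n^{3/2})$, and we can choose $K$ with $n^*\ll Kn\ll p^2$.

Let $\Psi(x)=(x_jx_k)_{j<k}$ and $d=\binom p2$. Then $\|\Psi\|_2^2=d$ and $E\Psi\Psi^{\rm T}=I_d$. Give $a$ the prior $N(0,I_d)$, and reveal $a^{\rm T}\Psi(X_i)$ at all $Kn$ labeled points.

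At a new $X$, the revealed values explain a fraction $r=\|\Pi\Psi(X)\|_2^2/d$ of the variance of $a^{\rm T}\Psi(X)$. Here $\Pi$ is a projection of rank at most $Kn$, independent of $X$, so $Er\le Kn/d$. Given the covariates, the posterior mean of ${\rm sign}\{a^{\rm T}\Psi(X)\}$ has second moment $(2/\pi)\arcsin r\le r$.

Every predictor thus has Bayes risk at least $1-Kn/d=1-o(1)$. Apply Theorem 1. ∎

## S.4 Proof of Theorem 2

### S.4.1 The two checks

**Lemma S.7.** *Uniformly over all $P$ on $\mathcal X\times\mathcal Y$, $\hat\lambda\sqrt n\,\{\hat\kappa-E_P(AS)\}=o_p(1)$. Uniformly on $\mathcal F$, both checks pass with probability tending to one.*

*Proof.* If $N<n^2$ then $M=o(N)$. If $N\ge n^2$ then $M=o(N^2/n^2)$. It follows that
$$\sqrt M/N=o(\omega),\qquad\omega=o(n^{-1/2}),\qquad\text{and }\ \omega=o(1/n)\text{ when }N\ge n^2.\tag{S.4}$$

Let $\mu$ be uniform on the $2M$ values of $W$. Put $r=dP_W/d\mu$ and $\chi^2=\mu(r-1)^2$. Since $r\le1+\sqrt{2M}\chi$,
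$$\mu\{(r-1)^2r\}\le\chi^2(1+\sqrt{2M}\chi).\tag{S.5}$$
Let $\bar s(w)=E_P(S\mid W=w)$, with the conditional law chosen arbitrarily at values of probability zero. Put $\kappa_0=\mu(A\bar s)$. Then
$$E_P(AS)=\kappa_0+\mu\{A\bar s(r-1)\}.\tag{S.6}$$

*Step 1: the covariates.* The U-statistic $\hat\chi^2$ has mean $\chi^2$. Its kernel $2M\,1\{w=w'\}$ has conditional mean $r(w)$ and second moment $2M(1+\chi^2)$. By (S.5),
$${\rm Var}(\hat\chi^2)\le\frac{4\chi^2(1+\sqrt{2M}\chi)}N+\frac{4M(1+\chi^2)}{N(N-1)} .$$
By (S.4), this is $o(\chi^4)$ uniformly over $\chi^2>\omega$, and it is $o(\omega^2)$ when $\chi=0$. So the first check passes with probability $o(1)$ if $\chi^2>\omega$, and with probability $1-o(1)$ on $\mathcal F$.

On $\mathcal F$ there are no conflicts, because both entries being compared equal $G_{uu'}$. This proves the second assertion. From now on assume $\chi^2\le\omega$.

*Step 2: the labels.* Draw a uniform block. Within it, draw two independent observations, with $W$ uniform and $Y\sim P(\cdot\mid W)$. Let $\nu$ be the probability that they conflict. We claim that $|\kappa_0|\le40\nu$.

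To see this, draw a uniform cell $u$ and independent labels at $(1,u)$ and $(-1,u)$, with signs $S^+$ and $S^-$. Then
$$|\kappa_0|=\tfrac12|E(S^+-S^-)|\le\Pr(S^+\ne S^-).$$
If the signs differ, (C1) shows that the two rows differ in at least $1/20$ of the positions. A third observation from the block falls in such a position with probability at least $1/20$. It then conflicts with one of the two, whatever its column is. Hence $\Pr(S^+\ne S^-)/20\le2\nu$, which proves the claim.

Let $\mathcal G=\{r\ge1/2\}$, so that $\mu(\mathcal G^c)\le4\omega$. For block $k$, let $\nu_k$ be the conditional probability that the two observations conflict and both lie in $\mathcal G$. Then
$$\frac1R\sum_{k=1}^R\nu_k\ge\frac{|\kappa_0|}{40}-8\omega .$$

Up to an event of probability $o(1)$, the first $n_0$ observations contain a Poisson sample with intensity $(n_0/2)P$. By thinning, this contains the restriction to $\mathcal G$ of a Poisson process with intensity $(n_0/4)\,\mu\otimes P(\cdot\mid W)$.

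The blocks of that process are independent. Each has mean count $n_0/(4R)\le1/4$, so it contains exactly two points with probability at least $cn_0^2/R^2$. The second check therefore passes with probability at most
$$o(1)+\exp\Big\{-\frac{cn_0^2}R\Big(\frac{|\kappa_0|}{40}-8\omega\Big)\Big\}.$$
For any fixed $\gamma>0$, this is $o(1)$ uniformly over $|\kappa_0|>\gamma/\sqrt n$.

*Step 3: the centering.* By (S.6), it remains to show that $\hat\kappa=\mu\{A\bar s(r-1)\}+o_p(n^{-1/2})$. If $N\ge n^2$, this follows from $|\mu\{A\bar s(r-1)\}|\le\chi=o(n^{-1/2})$.

Let $N<n^2$, so that $\omega=N^{-1/2}$. Then
$$E\hat\kappa=\mu\{A\bar s(r-1)r\}=\mu\{A\bar s(r-1)\}+O(\omega).$$
The right side of (S.5) is $O(N^{-1/4})$. Hence $\mu r^3=O(1)$, and
$$E\,\mu\{(\hat r-1)^2r\}\le\mu\{(r-1)^2r\}+\frac{2M}N\mu r^2=o(1).$$
Given the unlabeled data, $\hat\kappa$ has mean $N^{-1}\sum_l(A\bar sr)(\widetilde W_l)$ and variance at most $n^{-1}\mu\{(\hat r-1)^2r\}$. Therefore
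$${\rm Var}(\hat\kappa)\le o(1/n)+\mu r^3/N=o(1/n).$$
Since $\gamma$ in Step 2 was arbitrary, the lemma follows. ∎

### S.4.2 Part (a)

Expansion (7) follows from Lemma S.7 and $n_0=o(n)$. The weight $\hat\lambda$ depends only on the unlabeled data and the first $n_0$ labeled observations.

Sample variances of bounded variables are uniformly consistent. Step 3 of the algorithm therefore gives
$$\hat\sigma^2={\rm Var}_P\{A(Y-\hat\lambda S)\}+o_p(1)\le{\rm Var}_P(AY)+o_p(1).$$

Apply the central limit theorem to (7) conditionally on $\hat\lambda$, along subsequences on which the variances converge, possibly to zero. For each fixed $\gamma>0$, the interval $\tilde\tau\pm(z\hat\sigma+\gamma)/\sqrt n$ has coverage at least $1-\alpha-o(1)$, uniformly in $P$. By a diagonal argument, this remains true with $\gamma=\gamma_n/2$ if $\gamma_n\to0$ slowly enough. We also require $\gamma_n\ge n^{-1/8}$.

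### S.4.3 Assumption 1 and part (b)

On $\mathcal F$ we have $w_P=A$ and $\phi_P=AY-\theta-A\ell_0(U)$, with $\|\ell_0\|_\infty\le M^{-1/4}\le n^{-1/4}$. So (A1) holds. Conditions (A2) and (A3) hold with $\hat\tau=n^{-1}\sum_iA_iY_i$, $\hat w=A$ and $\hat\ell=\hat\tau A$. Domination and (A4) follow from the finite sample space and the count of label values.

For $P'\in\mathcal N_c(P)$, Lemma S.1 and $P(A\ell_0)=0$ give
$$\theta_1^*(P')-E_{P'}(AY)=-P'(A\ell_0)+O(1/n)=O(n^{-3/4}).$$
This is eventually below $\gamma_n/(2\sqrt n)$. Part (a) now shows that $\mathcal I$ is honest for $\theta_1^*$.

Under (6), $AT$ is independent of $X$ and has variance $1/4-\theta^2$. The variable $As(U)$ has mean zero and variance one. Hence
$${\rm Var}\{A(Y-S)\}=\tfrac14-\theta^2+o(1),\qquad {\rm Var}(AY)=\tfrac54-\theta^2+o(1).$$
By Lemma S.7, $\hat\lambda=1$ with probability tending to one. Thus $\hat\sigma^2=1/4-\theta^2+o_p(1)$, uniformly on $\mathcal F$.

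Finally, $\|Y-f_P\|_P^2=1/4-\theta^2$, $\|f_P-\ell_P\|_P^2=1+o(1)$ and $\rho\to0$. This gives the stated values of $V_{\rm eff}$ and $V_{\rm sup}$, and proves (b).

### S.4.4 Part (c)

Fix $\theta$. Draw the $s(u)$ as independent fair signs, and draw each row independently and uniformly from $\mathcal C_{s(u)}$.

Each of the $d$ coefficients of $\ell_0$ has expected absolute value at most $M^{-1/2}+M^{-1}$. So $E\|\ell_0\|_\infty\le2d/\sqrt M$, and the prior gives $\mathcal F$ probability $1-o(1)$.

Let $U$ be the cell of a new observation. The probability that it is among the $Kn$ labeled cells is at most $Kn/M$. The expected number of labeled observations in its block is $LKn/M$. By Markov's inequality, with probability at least $1-21Kn/M$, cell $U$ is unobserved and its block contains at most $L/20$ labeled observations.

On this event, the training data depend on row $U$ only through at most $L/20$ of its entries. By (C2) and the independence of the rows, $s(U)$ is still a fair sign given the training data and $X$. Since $0\le e(U)\le1/M$, every predictor has Bayes risk at least
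$$\Big(1-\frac{21Kn}M\Big)\Big(1-\frac1M\Big)^2=1-o(1).$$
Clipping a predictor to $[-2,2]$ cannot increase its error, and it makes the loss bounded. Restricting the prior to $\mathcal F$ therefore changes the Bayes risk by $o(1)$. This proves (c). ∎
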